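\documentclass[a4paper,10pt]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb, amsthm, amsmath}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}

\title{Lower bounds on the excess length of quasi--MDS codes\\ of distance $n-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study by how much an $\F_q$-linear QMDS code can exceed the length given by the N\u{a}stase--Sissokho formula. Let the block size be $r$ and the dimension $r+r_0$, where $r\equiv\rho \pmod{r_0}$ and $2\leq\rho<r_0$. The upper bounds of Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros allow an excess of about $q^\rho/2$. We give two constructions, valid for all $r$ that are sufficiently large in terms of $q$ and $r_0$. The first has excess at least $(\rho-\lceil\log_q r_0\rceil)q^{\rho-1}/(4r_0)$. For fixed $q$ and $\varepsilon>0$, the maximal excess therefore has order $q^\rho$ whenever $\rho\geq\varepsilon r_0$ and $r_0$ is large. The second is a product of ovoids. For fixed $r_0$ and $\rho$ and large $q$, its excess is larger than $q^{\rho-1}$ by a power of $q$, and it has the optimal order $q^\rho$ if $\rho\geq r_0/2$. Equivalently, we bound from below the amount by which partial spreads in large dimension can outnumber those of Beutelspacher.
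\end{abstract}

\section{Introduction}

A basic question about codes that attain a Singleton-type bound is how long they can be over a given alphabet. For linear MDS codes this is the subject of the MDS conjecture. If the code is only linear over a subfield, then its dimension may be fractional, and longer codes become possible. See \cite{blp,folded}.

In this paper we consider $\F_q$-linear codes of dimension $k$ whose words consist of $n$ blocks of size $r$. Such a code is quasi-MDS (QMDS) if its minimum distance, counted in blocks, is $d=n-\lceil k/r\rceil+1$. Write $k=er+r_0$ with $e\geq1$ and $0<r_0<r$, and assume that the remainder $\rho$ of $r$ modulo $r_0$ is not zero. Mart\'inez-Pe\~nas and Rodr\'iguez-Ballesteros \cite{source} improved the length bound of Ball, Lavrauw and Popatia \cite{blp} by a reduction to partial spreads. Their three main bounds have the form
\begin{equation}\label{eq:shape}
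n\leq e+q^r-q^\rho+\frac{q^r-q^\rho}{q^{r_0}-1}+E,
\end{equation}
where $E$ depends only on $q$, $r_0$ and $\rho$. The theorem of N\u{a}stase--Sissokho \cite{ns} gives $E=0$ when $r_0>\frac{q^\rho-1}{q-1}$, and a result of Honold--Kiermaier--Kurz \cite{hkk} gives a small $E$ when $r_0$ is slightly below this threshold. Once $r_0$ is small compared with $q^{\rho-1}$, the best of the three bounds comes from Drake--Freeman \cite{df}, and its value of $E$ is roughly $q^\rho/2$.

Our goal is to find out how far these bounds can be improved. Let $E_q(r_0,\rho)$ be the least $E$ for which (\ref{eq:shape}) holds for all QMDS codes. Beutelspacher's partial spreads \cite{beutelspacher} give $E_q(r_0,\rho)\geq0$. The only published case we know in which the value is positive is $E_2(3,2)=1$, which comes from a computer search by El-Zanati et al.\ \cite{elzanati}; see \cite[Section 2]{hkk}. Other long QMDS codes are constructed in \cite{blp,bartoli,krotov}, but they do not give positive values.

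The main contribution of the paper consists of two lower bounds on the growth of $E_q(r_0,\rho)$. The first one, Theorem \ref{thm:cover}, states that
\[
E_q(r_0,\rho)\geq\frac{\rho-\lceil\log_q r_0\rceil}{4r_0}\,q^{\rho-1}.
\]
Hence, for fixed $q$ and $\varepsilon>0$ and large $r_0$, the Drake--Freeman value of $E$ can be lowered by at most a constant factor in the whole range $\rho\geq\varepsilon r_0$. The second one, Theorem \ref{thm:product}, is stronger over large fields. It states that, if $r_0\leq\frac{q^\rho-1}{q-1}$ and $h=\lceil r_0/2\rceil$, then
\[
E_q(r_0,\rho)\geq\frac14\min\left\{\frac{q^\rho-1}{r_0},\ \left(\frac{q^\rho-1}{(q-1)r_0}\right)^{h/(h-1)}\right\}.
\]
For fixed $r_0$ and $\rho\geq2$ and large $q$, this exceeds $q^{\rho-1}$ by a power of $q$, and it has order $q^\rho$ as soon as $\rho\geq r_0/2$.

Our approach is to construct the set of points left uncovered by a partial spread, and only afterwards the partial spread itself. In Section 2 we introduce the relevant point sets. In Section 3 we prove the auxiliary fact that they yield QMDS codes for all large $r$. Section 4 contains the two constructions. There we also show that, for fixed $r_0$ and $\rho\geq2$ and large fields of bounded characteristic, the divisibility method behind the known upper bounds cannot give $E=o(q^\rho)$.

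All the codes that we obtain have $e=1$, that is, $d=n-1$. For $e\geq2$ our results limit what can be obtained by inserting better partial spread bounds in the proof of (\ref{eq:shape}), but they do not produce codes. We also leave open the order of $E_q(r_0,\rho)$ when $\rho=o(r_0)$, and when $2\leq\rho<r_0/2$ and $q\to\infty$.

\section{Background and notation}

\subsection{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and $\theta_a=\frac{q^a-1}{q-1}$. Unless stated otherwise, vector spaces are over $\F_q$ and have finite dimension. A \emph{$t$-space} is a subspace of dimension $t$, and a \emph{point} is a $1$-space. In set operations we identify a subspace with its set of points, and $\ind_S$ denotes the indicator function of a set of points $S$. A \emph{partial $t$-spread} is a set of pairwise disjoint $t$-spaces, and its \emph{holes} are the points that it does not cover. The largest size of a partial $t$-spread in $\F_q^v$ is denoted by $\mu_q(v,t)$.

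\begin{definition}[\cite{folded}]
A code of type $[n,r,k,d]$ is a $k$-dimensional subspace of $(\F_q^r)^n$ in which the least number of nonzero blocks of a nonzero word is $d$. It is QMDS if $d=n-\lceil k/r\rceil+1$.
\end{definition}

The following is a special case of the correspondence between codes and families of subspaces in \cite{bartoli,source}.

\begin{proposition}\label{prop:code}
Let $0<r_0<r$. A partial $r_0$-spread of size $n\geq2$ in $\F_q^{r+r_0}$ yields a QMDS code of type $[n,r,r+r_0,n-1]$.
\end{proposition}

\begin{proof}
Let $U_1,\ldots,U_n$ be its members, and let $G_i$ be an $(r+r_0)\times r$ matrix with left kernel $U_i$. If $u\neq0$, then $(uG_1,\ldots,uG_n)$ has at most one zero block, and it has exactly one if $u\in U_1$.
\end{proof}

\subsection{The excess and the known upper bounds}

\begin{definition}
Let $0<\rho<r_0$. The \emph{excess} of a QMDS code of type $[n,r,er+r_0,d]$, where $e\geq1$, $r>r_0$ and $r\equiv\rho\pmod{r_0}$, is
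\[
n-\left(e+q^r-q^\rho+\frac{q^r-q^\rho}{q^{r_0}-1}\right).
\]
We denote by $E_q(r_0,\rho)$ the largest excess of such a code, over all $e$ and $r$.
\end{definition}

By \cite[Theorem 6]{source}, every such code satisfies
\begin{equation}\label{eq:reduction}
n\leq e-1+\mu_q(r+r_0,r_0).
\end{equation}
The bounds deduced from (\ref{eq:reduction}) read as follows in our notation.

\begin{theorem}[{\cite[Theorems 7, 8 and 9]{source}}]\label{thm:upper}
Let $0<\rho<r_0$, and let $2\omega=\sqrt{1+4q^{r_0}(q^{r_0}-q^\rho)}-(2q^{r_0}-2q^\rho+1)$. Then
\[
E_q(r_0,\rho)\leq q^\rho-2-\lfloor\omega\rfloor
\qquad\text{and}\qquad
E_q(r_0,\rho)\leq(q-1)\max\{0,\theta_\rho-r_0+1\}.
\]
\end{theorem}

\begin{remark}\label{rem:df}
Put $b=q^\rho$ and $x=2q^{r_0}-b$. Then $2\omega=b-1-\eta$, where $\eta=x-\sqrt{x^2-b^2+1}$ satisfies $0<\eta<b^2/x\leq b/(2q-1)$. Hence
\[
\frac{q^\rho-3}{2}\leq q^\rho-2-\lfloor\omega\rfloor<\frac{q}{2q-1}\,q^\rho\leq\frac23\,q^\rho.
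\]
\end{remark}

\subsection{Admissible sets and relation with divisible codes}

We now define the objects that we will construct.

\begin{definition}\label{def:type}
Let $t\geq1$. A set $H$ of points of a space $V$ is \emph{admissible of type $(t,N,g)$} if there are subspaces $A_i\subseteq V$ of dimensions $a_i\geq t$ and integers $c_i$ such that
\[
\ind_H=\sum_i c_i\ind_{A_i},\qquad \sum_i c_i\theta_{a_i-t}=N,\qquad \sum_i c_i=-g.
\]
\end{definition}

Since $\theta_a=\theta_t+q^t\theta_{a-t}$, such a set has size
\begin{equation}\label{eq:size}
|H|=Nq^t-g\theta_t.
\end{equation}
We will see that $N$ plays the role of a cost, which must not exceed $\theta_\rho$, and that $g$ is the resulting excess.

A set of points is \emph{$q^{t-1}$-divisible} if the number of its points outside any hyperplane is a multiple of $q^{t-1}$. These sets correspond to projective divisible codes. The holes of a partial $t$-spread form such a set, and the partial spread bounds used in Theorem \ref{thm:upper} can be derived from this property \cite{hkk,kurz}. Admissible sets are divisible, and integer combinations of subspaces are a standard source of divisible codes \cite[Section 4]{heinlein}. The next lemma is the usual juxtaposition.

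\begin{lemma}\label{lem:sum}
If there is an admissible set of type $(t,N,g)$, then there is one of type $(t,N',g')$ whenever $N'\geq jN$ and $g'\leq jg$ for some integer $j\geq0$.
\end{lemma}

\begin{proof}
The parameters $N$ and $g$ are additive when we place sets in different summands of a direct sum. A $t$-space has type $(t,0,-1)$, and the complement of a $t$-space in a $(t+1)$-space has type $(t,1,0)$. Take $j$ copies of the given set, together with suitable numbers of copies of these two.
\end{proof}

\section{From admissible sets to QMDS codes: the case $e=1$}

In this section we fix $t\geq2$, and we call a set of points \emph{tileable} if it is a disjoint union of $t$-spaces. We show that an admissible set of type $(t,\theta_\rho,g)$ has a tileable complement in a sufficiently large space. The plan of the proof follows the absorption method of design theory; see \cite{glock} and, for subspace designs, \cite{kss}. Completing a partial structure by switching inside a product is also a classical idea; see \cite{ganter}.

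We start with a form of the layers in Beutelspacher's construction \cite{beutelspacher}.

\begin{lemma}\label{lem:layers}
\begin{enumerate}
\item Let $L\subseteq K$ be nonzero spaces and let $j\geq1$. Then $(K\oplus L^j)\setminus K$ has a partition into subspaces of dimension $\dim L$ which includes the subspace $\{(z_0u,z_1u,\ldots,z_ju):u\in L\}$ for every $z\in\F_q^{j+1}$ with $(z_1,\ldots,z_j)\neq0$.
\item If $W\subseteq V$, $\dim W\geq t$ and $\dim V\equiv\dim W\pmod t$, then $V\setminus W$ is tileable. In particular, $V$ is tileable if $t\mid\dim V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $K$ and $L$, independently of each other, the structure of extension fields of $\F_q$, and write $*$ for the product of $K$. For $x\in K$ and for $y\in L^j$ whose first nonzero entry is $1_L$, let
\[
M_{x,y}=\{(x*u,uy_1,\ldots,uy_j):u\in L\}.
\]
A vector outside $K$ determines $u\neq0$, $y$ and $x$ uniquely, so these subspaces form a partition. We obtain the subspace attached to $z$ by scaling $z$ so that the first nonzero entry of $(z_1,\ldots,z_j)$ is $1$, and taking $x=z_01_K$ and $y_i=z_i1_L$. Item 2 is the case in which $K=W$ and $\dim L=t$.
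\end{proof}

For sets of points $S$ of $V$ and $T$ of $Z$, we denote by $S\times T$ the set of points $\langle v\otimes z\rangle$ of $V\otimes Z$ with $\langle v\rangle\in S$ and $\langle z\rangle\in T$. Different pairs of points give different points, and $S\times T$ is tileable as soon as one of its factors is. We use the same notation for three factors.

\begin{lemma}\label{lem:completion}
Let $W\subseteq V$ with $\dim W\geq t$, and let $X\subseteq V\setminus W$ be tileable. Then there is a space $V'\supseteq V$ with $\dim V'\equiv\dim W\pmod t$ such that $V'\setminus(W\cup X)$ is tileable.
\end{lemma}

\begin{proof}
After enlarging $V$, we may assume that $\dim V\equiv\dim W\pmod t$. Then $T=V\setminus W$ is tileable. Let $Z=\F_q^t$, let $o$ be its first coordinate point, and put $Z^\circ=Z\setminus\{o\}$. We identify any space $U$ with the subspace $U\times o$ of $U\otimes Z=U^t$.

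\medskip\noindent
\textbf{Step 1:} Choose $V_1\supseteq V$ with $t\mid\dim V_1$, and let $L=V_1\otimes Z$. By Lemma \ref{lem:layers}, the set $L\setminus(V_1\times Z)$ is a disjoint union of subspaces of dimension $\dim V_1$, hence it is tileable. Therefore
\[
L\setminus T=\bigl(L\setminus(V_1\times Z)\bigr)\sqcup(T\times Z^\circ)\sqcup\bigl((V_1\setminus T)\times Z\bigr)
\]
is tileable.

\medskip\noindent
\textbf{Step 2:} Choose $K\supseteq L$ with $\dim K\equiv\dim W\pmod t$, and let $V'=K\oplus L^{t-1}$, which contains $L^t=L\otimes Z$. Since $t\mid\dim L$, the dimension of $V'$ is as required, and Lemma \ref{lem:layers} shows that $R=V'\setminus\bigl(K\cup(L\times Z^\circ)\bigr)$ is tileable. Finally,
\[
V'\setminus(W\cup X)=R\sqcup(K\setminus V)\sqcup\bigl((L\setminus T)\times Z^\circ\bigr)\sqcup(X\times Z^\circ)\sqcup\bigl((T\setminus X)\times Z\bigr),
\]
and each of these five sets is tileable.
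\end{proof}

\begin{lemma}\label{lem:absorber}
Let $D$ be a set of points of $W$ such that $\ind_D$ is an integer combination of indicator functions of $t$-spaces of $W$. Then there are a space $V\supseteq W$ and a set $X\subseteq V\setminus W$ such that both $X$ and $X\cup D$ are tileable.
\end{lemma}

\begin{proof}
Write $\ind_D=\sum_{i\in I}\ind_{A_i}-\sum_{j\in J}\ind_{A_j}$, where $I$ and $J$ are disjoint and the $t$-spaces may be repeated. For a point $P$ of $W$, let $I_P=\{i\in I:P\in A_i\}$ and $J_P=\{j\in J:P\in A_j\}$. Since $|I_P|-|J_P|=\ind_D(P)$, there is an injection $\sigma_P:J_P\to I_P$. It is surjective if $P\notin D$, and it misses exactly one index $i(P)$ if $P\in D$.

Choose a space $Y$ with a point $o$ and $t$-spaces $Z_i$, for $i\in I\cup J$, which contain $o$ and are otherwise pairwise disjoint. Put $Z_i^\circ=Z_i\setminus\{o\}$. Let $V=W\otimes Y\otimes Y$, identify $W$ with $W\times o\times o$, and define
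\[
X=\bigsqcup_{i\in I}(A_i\times Z_i^\circ\times o)\ \sqcup\ \bigsqcup_{j\in J}(A_j\times o\times Z_j^\circ)\ \sqcup\bigsqcup_{P,\ j\in J_P}(P\times Z_{\sigma_P(j)}^\circ\times Z_j^\circ).
\]
Merging the second union with the third one, we obtain
\[
X=\bigsqcup_{i\in I}(A_i\times Z_i^\circ\times o)\ \sqcup\bigsqcup_{P,\ j\in J_P}(P\times Z_{\sigma_P(j)}\times Z_j^\circ).
\]
Merging instead the first union with the third one and with $D$, we obtain
\[
X\cup D=\bigsqcup_{j\in J}(A_j\times o\times Z_j^\circ)\ \sqcup\bigsqcup_{P,\ j\in J_P}(P\times Z_{\sigma_P(j)}^\circ\times Z_j)\ \sqcup\ \bigsqcup_{P\in D}(P\times Z_{i(P)}\times o).
\]
In the last two formulas, every product has a $t$-space as a factor.
\end{proof}

\begin{proposition}\label{prop:transfer}
Let $0<\rho<r_0$, and assume that there is an admissible set of type $(r_0,N,g)$ with $N\geq1$ and $g\geq0$. Then, for all sufficiently large $r\equiv\rho\pmod{r_0}$, there is a QMDS code of type $[n,r,r+r_0,n-1]$ with excess $g\lfloor\theta_\rho/N\rfloor$.
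\end{proposition}

\begin{proof}
Put $t=r_0$ and $\gamma=g\lfloor\theta_\rho/N\rfloor$. By Lemma \ref{lem:sum}, there is an admissible set $H$ of type $(t,\theta_\rho,\gamma)$. Embed its ambient space in a space of infinite dimension. Write $f\sim f'$ if $f-f'$ is a finite integer combination of indicator functions of $t$-spaces.

Fix a $(t+1)$-space $B_0$. Every $(t+1)$-space $B$ satisfies $\ind_B\sim\ind_{B_0}$, because by Lemma \ref{lem:layers} both have tileable complements in a suitable common overspace. A subspace $A$ of dimension $a\geq t$ is the disjoint union of a $t$-space $A_0$ and of $\theta_{a-t}$ sets $B\setminus A_0$, where $B$ runs over the $(t+1)$-spaces between $A_0$ and $A$. Thus $\ind_A\sim\theta_{a-t}\ind_{B_0}$. By Definition \ref{def:type}, it follows that
\[
\ind_H\sim\theta_\rho\ind_{B_0}\sim\ind_{W_0},
\]
where $W_0$ is any $(t+\rho)$-space.

Choose $W$ with $\dim W\equiv\rho\pmod t$ containing $H$, $W_0$ and the $t$-spaces in an expression of $\ind_{W_0}-\ind_H$. Since $W\setminus W_0$ is tileable, Lemma \ref{lem:absorber} applies to $D=W\setminus H$ and gives a set $X$. Lemma \ref{lem:completion} then gives a space $V'$ with $\dim V'\equiv\rho\pmod t$ such that
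\[
V'\setminus H=\bigl(V'\setminus(W\cup X)\bigr)\sqcup(X\cup D)
\]
is tileable. By Lemma \ref{lem:layers}, $H$ is the set of holes of a partial $t$-spread in every dimension $r+t\geq\dim V'$ with $r\equiv\rho\pmod t$. By (\ref{eq:size}), this partial spread has size
\[
\frac{\theta_{r+t}-\theta_\rho q^t}{\theta_t}+\gamma=1+q^r-q^\rho+\frac{q^r-q^\rho}{q^t-1}+\gamma,
\]
and the result follows from Proposition \ref{prop:code}.
\end{proof}

\begin{remark}
The proof is constructive, but the value of $r$ that it requires is large, and we have not tried to optimize it. It also shows that, for these $r$ and every $e\geq1$, the right-hand side of (\ref{eq:reduction}) is at least the right-hand side of (\ref{eq:shape}) with $E=g\lfloor\theta_\rho/N\rfloor$.
\end{remark}

\section{Lower bounds on lengths of QMDS codes}

By Proposition \ref{prop:transfer}, we need admissible sets for which $g/N$ is large while $N\leq\theta_\rho$. All the lower bounds on $E_q(r_0,\rho)$ in this section are obtained in this way. Thus each of them is witnessed by codes of type $[n,r,r+r_0,n-1]$, for all sufficiently large $r\equiv\rho\pmod{r_0}$.

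\subsection{A general bound using multiple covers}

We first cover a single $t$-space exactly $g$ times by $N$ affine spaces that are disjoint elsewhere, and then we subtract it $g$ times. This is a version with multiplicities of the switching constructions for divisible codes in \cite{heinlein,hkk,kurz}. A cover with $g=1$ is given by a flag and has $N=t$. The point is that a cover with large $g$, built from simplex codes, only needs $N$ of order $gt/\log_q g$. For covers in which the multiplicity is only bounded from below, see \cite{bishnoi}.

\begin{proposition}\label{prop:cover}
For $1\leq s\leq t$, there is an admissible set of type $(t,\lceil t/s\rceil\theta_s,q^{s-1})$.
\end{proposition}

\begin{proof}
Let $\ell=\lceil t/s\rceil$ and let $K$ be a $t$-space of $(\F_q^s)^\ell$. For $i\in[\ell]$ and a point $\langle y\rangle$ of $\F_q^s$, define
\[
B_i=\{(x_1,\ldots,x_\ell)\in K:x_1=\cdots=x_{i-1}=0\},\qquad B_{i,y}=\{x\in B_i:x_i\cdot y=0\}.
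\]
Let $\mathcal J$ be the set of pairs $(i,\langle y\rangle)$ with $B_{i,y}\neq B_i$, so that $|\mathcal J|\leq\ell\theta_s$. A point $\langle x\rangle$ of $K$ lies in $B_i\setminus B_{i,y}$ if and only if $x_i$ is the first nonzero block of $x$ and $x_i\cdot y\neq0$. Hence it lies in exactly $q^{s-1}$ of these sets.

For each pair in $\mathcal J$, take a new space $Y_{i,y}$ of dimension $t+1-\dim B_i$. In the direct sum of $K$ and all these spaces, let
\[
F_{i,y}=(B_i\oplus Y_{i,y})\setminus(B_{i,y}\oplus Y_{i,y}).
\]
This is the complement of a $t$-space in a $(t+1)$-space, and $F_{i,y}\cap K=B_i\setminus B_{i,y}$. Two different sets $F_{i,y}$ have no common point outside $K$. Therefore $H=\bigl(\bigcup F_{i,y}\bigr)\setminus K$ satisfies
\[
\ind_H=\sum_{\mathcal J}\bigl(\ind_{B_i\oplus Y_{i,y}}-\ind_{B_{i,y}\oplus Y_{i,y}}\bigr)-q^{s-1}\ind_K.
\]
Thus $H$ has type $(t,|\mathcal J|,q^{s-1})$, and we conclude by Lemma \ref{lem:sum}.
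\end{proof}

\begin{theorem}\label{thm:cover}
Let $0<\rho<r_0$. For every integer $s$ with $1\leq s\leq r_0$,
\begin{equation}\label{eq:cover}
E_q(r_0,\rho)\geq q^{s-1}\left\lfloor\frac{\theta_\rho}{\lceil r_0/s\rceil\,\theta_s}\right\rfloor.
\end{equation}
In particular,
\[
E_q(r_0,\rho)\geq\frac{\rho-\lceil\log_q r_0\rceil}{4r_0}\,q^{\rho-1}.
\]
\end{theorem}

\begin{proof}
The first bound follows from Propositions \ref{prop:transfer} and \ref{prop:cover}. For the second one, let $s=\rho-\lceil\log_q r_0\rceil$. We may assume that $s\geq1$. Put $\ell=\lceil r_0/s\rceil\leq 2r_0/s$. Then $\theta_\rho/\theta_s\geq q^{\rho-s}\geq r_0\geq\ell$. Since $\lfloor x\rfloor\geq x/2$ for $x\geq1$, we obtain
\[
E_q(r_0,\rho)\geq q^{s-1}\,\frac{q^{\rho-s}}{2\ell}\geq\frac{s}{4r_0}\,q^{\rho-1}.\qedhere
\]
\end{proof}

Combining Theorem \ref{thm:cover} with Theorem \ref{thm:upper} and Remark \ref{rem:df}, we obtain the order of the maximal excess over a fixed field when $\rho$ is proportional to $r_0$.

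\begin{corollary}\label{cor:fixedq}
Let $\varepsilon>0$, and let $r_0$ be so large that $\lceil\log_q r_0\rceil\leq\varepsilon r_0/2$. If $\varepsilon r_0\leq\rho<r_0$, then
\[
\frac{\varepsilon}{8q}\,q^\rho\leq E_q(r_0,\rho)<\frac23\,q^\rho.
\]
\end{corollary}

\begin{remark}
For $s=1$, the sets in Proposition \ref{prop:cover} have $tq^t-\theta_t$ points. For $q=2$ and $t=3,4$, these are the known lengths $17$ and $49$ of projective divisible codes \cite{heinlein}. This case gives $E_q(r_0,\rho)\geq\lfloor\theta_\rho/r_0\rfloor$, which is positive whenever the N\u{a}stase--Sissokho hypothesis fails, but is $o(q^\rho)$ as $r_0\to\infty$. Thus large multiplicities are essential for Corollary \ref{cor:fixedq}. The next table shows their effect for $q=2$ and $\rho=20$.
\[
\begin{array}{c|c|c|c|c}
r_0 & \lfloor\theta_\rho/r_0\rfloor & s & \text{Lower bound (\ref{eq:cover})} & \text{Theorem \ref{thm:upper}}\\
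\hline
40 & 26214 & 14 & 172032 & 524287\\
80 & 13107 & 16 & 98304 & 524287\\
160 & 6553 & 14 & 40960 & 524287
\end{array}
\]
\end{remark}

\subsection{A bound for large fields using a product of ovoids}

The sets in Proposition \ref{prop:cover} have $g\leq N$, so they never give an excess above $\theta_\rho$. When $q$ is large, this is smaller than the upper bound by a factor of order $q$. We now pass this limit with a product under which $t$ and $N/g$ are additive and $g$ is multiplicative. Its pieces are cones, as in \cite{hkk,heinlein}. Each cone has negative multiplicity on its vertex, and we cancel these multiplicities by joining the vertices in the pattern of a complete bipartite graph.

\begin{proposition}\label{prop:product}
If there are admissible sets of types $(t_1,N_1,g_1)$ and $(t_2,N_2,g_2)$ with $g_1,g_2\geq1$, then there is an admissible set of type
\[
(t_1+t_2,\ g_2N_1+g_1N_2,\ g_1g_2).
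\]
\end{proposition}

\begin{proof}
Let $H_1\subseteq V_1$ and $H_2\subseteq V_2$ be the given sets. For each $a\in[g_2]$, take a copy $H_{1,a}\subseteq V_{1,a}$ of the first one and a space $K_a$ of dimension $t_2$. For each $b\in[g_1]$, take a copy $H_{2,b}\subseteq V_{2,b}$ of the second one and a space $L_b$ of dimension $t_1$. In the direct sum of all the spaces $V_{1,a}$, $K_a$, $V_{2,b}$ and $L_b$, define
\begin{align*}
C_a&=\{\langle v+x\rangle:\langle v\rangle\in H_{1,a},\ x\in K_a\},\\
D_b&=\{\langle v+y\rangle:\langle v\rangle\in H_{2,b},\ y\in L_b\},\\
J_{a,b}&=(K_a\oplus L_b)\setminus(K_a\cup L_b).
\end{align*}
These sets are pairwise disjoint, as one sees by checking which components of a vector are nonzero. Let $H$ be their union. Since $\ind_{J_{a,b}}=\ind_{K_a\oplus L_b}-\ind_{K_a}-\ind_{L_b}$, we have
\begin{equation}\label{eq:product}
\ind_H=\sum_{a}\bigl(\ind_{C_a}-g_1\ind_{K_a}\bigr)+\sum_{b}\bigl(\ind_{D_b}-g_2\ind_{L_b}\bigr)+\sum_{a,b}\ind_{K_a\oplus L_b}.
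\end{equation}
Write $\ind_{H_{1,a}}=\sum_ic_i\ind_{A_i}$ as in Definition \ref{def:type}. Since $\sum_ic_i=-g_1$, we have
\[
\ind_{C_a}-g_1\ind_{K_a}=\sum_ic_i\ind_{A_i\oplus K_a},
\]
where $\dim(A_i\oplus K_a)-(t_1+t_2)=\dim A_i-t_1\geq0$. Hence each term of the first sum in (\ref{eq:product}) contributes $(N_1,g_1)$ to the parameters $(N,g)$ of $H$. Similarly, each term of the second sum contributes $(N_2,g_2)$, and each term of the third sum contributes $(0,-1)$. In total, $N=g_2N_1+g_1N_2$ and $g=2g_1g_2-g_1g_2$.
\end{proof}

The main factor that we will use is the elliptic quadric, or classical ovoid, of $\F_q^4$. It is well known to be $q$-divisible, but we need an expression as an integer combination of subspaces. We find it by a monomial argument of the kind used for incidence matrices in \cite{csx}.

\begin{lemma}\label{lem:ovoid}
There are admissible sets of types $(1,1,q)$ and $(2,2,q-1)$.
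\end{lemma}

\begin{proof}
The empty set, written as a $2$-space minus its $q+1$ points, has type $(1,1,q)$.

For the second type, identify the points of $V=\F_{q^4}$ with the cyclic group $\Gamma=\F_{q^4}^*/\F_q^*$, and let $O$ be its subgroup of order $q^2+1$. Let $\Lambda$ be the group generated by the indicator functions of the subspaces of $V$ of dimension at least $2$. Since $\Gamma$ permutes these subspaces,
\[
I=\Bigl\{\sum_{c\in\Gamma/O}n_c\,c\ :\ \sum_{c\in\Gamma/O}n_c\ind_c\in\Lambda\Bigr\}
\]
is an ideal of the group ring $\mathbb Z[\Gamma/O]$. We show that $1\in I$, that is, $\ind_O\in\Lambda$.

\medskip\noindent
\textbf{Step 1:} If $P$ is a point of a $3$-space $B$, then the indicator functions of the $2$-spaces between $P$ and $B$ add up to $\ind_B+q\ind_P$. Hence $q\ind_P\in\Lambda$ for every $P$, and $q\in I$. Moreover, every $2$-space $A$ satisfies $\sum_{P\in A}\ind_{PO}=\sum_{x\in O}\ind_{xA}$, so that $\sum_{P\in A}PO\in I$.

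\medskip\noindent
\textbf{Step 2:} Assume that $I$ is contained in a maximal ideal. Since $q\in I$, the residue field embeds in $\overline{\F}_q$. We obtain a homomorphism $\chi:\Gamma/O\to\overline{\F}_q^{\,*}$ such that $\sum_{P\in A}\chi(PO)=0$ for every $2$-space $A$. It is not trivial, because $q+1\neq0$ in $\F_q$. As $|\Gamma/O|=q+1$, it is induced by the map $x\mapsto x^{D}$ on $\F_{q^4}^*$, where $D=i(q^2+1)$ and $i=a(q-1)$ for some $1\leq a\leq q$. Consider the polynomial
\[
f(u,w)=\sum_{\lambda,\mu\in\F_q}(\lambda u+\mu w)^D.
\]
If $u,w\in\F_{q^4}$ are independent over $\F_q$, then $f(u,w)=0$ by the property of $\chi$. If they are dependent, then each value of $\lambda u+\mu w$ is taken a multiple of $q$ times, and again $f(u,w)=0$. Since $D<q^4$, the polynomial $f$ is zero.

However, $i$ and $D-i$ are positive multiples of $q-1$, so the coefficient of $u^iw^{D-i}$ in $f$ is $\binom Di$. This equals $1$ in $\F_q$, because $(1+X)^D=(1+X)^i(1+X^{q^2})^i$ and $i<q^2$. This contradiction shows that $\ind_O\in\Lambda$.

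\medskip\noindent
\textbf{Step 3:} Thus $O$ is admissible of some type $(2,N,g)$. Multiplying (\ref{eq:size}) by $q-1$, we see that $g\equiv q-1\pmod{q^2}$. A partition of $V$ into $q^2+1$ subspaces of dimension $2$ expresses the zero function with coefficient sum $\pm q^2$. Adding a multiple of this expression, we may assume that $g=q-1$. Then (\ref{eq:size}) gives $N=2$.
\end{proof}

\begin{theorem}\label{thm:product}
Let $2\leq\rho<r_0$ and $h=\lceil r_0/2\rceil$. For every integer $m$ with $1\leq m\leq q-1$,
\begin{equation}\label{eq:ovoids}
E_q(r_0,\rho)\geq m^h\left\lfloor\frac{\theta_\rho}{r_0\,m^{h-1}}\right\rfloor.
\end{equation}
In particular, if $r_0\leq\theta_\rho$, then
\[
E_q(r_0,\rho)\geq\frac14\min\left\{\frac{q^\rho-1}{r_0},\ \left(\frac{\theta_\rho}{r_0}\right)^{h/(h-1)}\right\}.
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:ovoid} and \ref{lem:sum}, there are admissible sets of type $(t,t,m)$ for $t=1$ and $t=2$. Write $r_0$ as a sum of $h$ numbers in $\{1,2\}$. Applying Proposition \ref{prop:product} repeatedly, we obtain an admissible set of type $(r_0,r_0m^{h-1},m^h)$. Now (\ref{eq:ovoids}) follows from Proposition \ref{prop:transfer}.

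For the second bound, let $x=\theta_\rho/r_0\geq1$ and $m=\min\{q-1,\lfloor x^{1/(h-1)}\rfloor\}$. Then $x/m^{h-1}\geq1$, and (\ref{eq:ovoids}) gives
\[
E_q(r_0,\rho)\geq\frac{mx}{2}\geq\frac x4\min\{q-1,\ x^{1/(h-1)}\}.\qedhere
\]
\end{proof}

Since $(\rho-1)h/(h-1)\geq\rho$ if and only if $\rho\geq h$, we deduce the following.

\begin{corollary}\label{cor:largeq}
Fix $2\leq\rho<r_0$, let $h=\lceil r_0/2\rceil$ and let $q\to\infty$.
\begin{enumerate}
\item If $\rho\geq r_0/2$, then $E_q(r_0,\rho)=\Theta(q^\rho)$.
\item If $\rho<r_0/2$, then $E_q(r_0,\rho)=\Omega\bigl(q^{\rho-1+\frac{\rho-1}{h-1}}\bigr)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The next table gives the bounds for $q=101$ and $\rho=2$. Here the best choice in (\ref{eq:cover}) is $s=1$.
\[
\begin{array}{c|c|c|c|c}
r_0 & \text{Lower bound (\ref{eq:cover})} & m & \text{Lower bound (\ref{eq:ovoids})} & \text{Theorem \ref{thm:upper}}\\
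\hline
3 & 34 & 34 & 1156 & 5112\\
4 & 25 & 25 & 625 & 5100\\
5 & 20 & 4 & 64 & 5100\\
6 & 17 & 4 & 64 & 5100
\end{array}
\]
\end{remark}

\begin{remark}
If $r_0=2s$, one may also apply Lemma \ref{lem:ovoid} over $\F_{q^s}$ and regard all subspaces as $\F_q$-spaces. This gives type $(r_0,2\theta_s,q^s-1)$, hence $E_q(r_0,\rho)>q^\rho/2-q^{r_0/2}$. By Remark \ref{rem:df}, it follows that $E_q(r_0,\rho)=(1/2+o(1))q^\rho$ as $q\to\infty$, for even $r_0$ and $r_0/2<\rho<r_0$. This set gives nothing when $\rho\leq r_0/2$, because then $2\theta_s>\theta_\rho$. Propositions \ref{prop:cover} and \ref{prop:product} are designed for that range.
\end{remark}

\subsection{A limit for divisibility arguments}

For $\rho<r_0/2$, Corollary \ref{cor:largeq} leaves room to improve Theorem \ref{thm:upper} by a power of $q$. We finish by showing that, in bounded characteristic, no such improvement follows from the divisibility of the holes alone. Recall that the partial spread of a code with $e=1$ and excess $g$ has $\theta_\rho q^{r_0}-g\theta_{r_0}$ holes.

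\begin{proposition}\label{prop:barrier}
Let $2\leq\rho<r_0$, and let $q\geq16r_0^2$ be a power of the prime $p$. Then there is a $q^{r_0-1}$-divisible set of $\theta_\rho q^{r_0}-g\theta_{r_0}$ points over $\F_q$, for some integer
\[
g\geq\frac{q^\rho-1}{8(p-1)r_0}.
\]
\end{proposition}

\begin{proof}
Write $q=p^f$ and $s=\lceil f/2\rceil$. The symbols $\theta_a$ still refer to $q$. We have $\lceil fr_0/s\rceil\leq2r_0$ and $\frac{p^s-1}{p-1}\leq2p^{s-1}$. Thus Proposition \ref{prop:cover} and Lemma \ref{lem:sum}, applied over $\F_p$, give type $(fr_0,N,p^{s-1})$ with $N=4r_0p^{s-1}\leq4r_0\sqrt q\leq\theta_\rho$. By Lemma \ref{lem:sum} again, there is an admissible set $H$ in some space $\F_p^v$ of type $(fr_0,\theta_\rho,g_0)$, where
\[
g_0=p^{s-1}\lfloor\theta_\rho/N\rfloor\geq\frac{\theta_\rho}{8r_0}.
\]
Regard $H$ as a set of points of $\F_q^v$. By (\ref{eq:size}) over $\F_p$, it has the stated size with $g=g_0\frac{q-1}{p-1}$. A hyperplane of $\F_q^v$ meets an $\F_p$-subspace $A\subseteq\F_p^v$ of dimension $a\geq fr_0$ in a subspace of dimension $a'\geq a-f$. Hence it misses $\frac{p^a-p^{a'}}{p-1}$ points of $A$, which is a multiple of $q^{r_0-1}$. Since $\ind_H$ is an integer combination of such functions $\ind_A$, the set $H$ is $q^{r_0-1}$-divisible.
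\end{proof}

\begin{remark}
The sets in Proposition \ref{prop:barrier} are admissible over $\F_p$. We do not claim that they are admissible over $\F_q$, so they give no further lower bound on $E_q(r_0,\rho)$.
\end{remark}

\end{document}
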